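# A Short Proof that Independent Learners Reach the Iterated Dominance Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of independent reinforcement learners are known to converge to the solution of a dominance-solvable game: importance weighted Monte-Carlo learners with any number of actions, and REINFORCE learners with two actions. The existing proof of the first result passes through Freedman's inequality and a strong law for the reward estimates. We give a direct proof. A small power of the odds of a dominated action contracts in expectation, and this power is itself an upper bound on the action's softmax probability. The argument needs no tail bound, law of large numbers or martingale theorem, and it covers every exploration schedule allowed by the original theorem. The same contraction gives almost sure convergence of two-action REINFORCE, for exact or sampled gradients and any constant step size.

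## 1 Introduction

In independent multiagent reinforcement learning, each agent adapts to its own rewards while its peers do the same. Such learning need not settle down in general, but it does in games solvable by iterated strict dominance. This was shown in *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*, which we cite as [IDS]. Its main result, Theorem 3.4 there, concerns importance weighted Monte-Carlo policy improvement (IW-MCPI). A companion result, Theorem 3.2 there, concerns REINFORCE (Williams, 1992) with two actions per agent.

The usual proof of such a theorem first shows that the agent's reward estimates are accurate on average. It then deduces that score differences grow linearly, and exponentiates them to recover the policy. The first stage is the expensive one, because the estimates become heavy-tailed as exploration vanishes.

**Our contribution:** We remove that stage. Let $Q$ be the softmax of an agent's scores, and let action $b$ dominate action $a$. For every $\lambda\in(0,1]$,

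$$Q(a)\le Q(a)^\lambda\le \big(Q(a)/Q(b)\big)^\lambda .$$

When $\lambda$ is a small multiple of the exploration rate, a one-line calculation shows that the expectation of the right side decays geometrically. The probabilities $Q(a)$ are then summable over time, so they tend to zero.

Following a ratio of probabilities along the elimination order is classical (Samuelson & Zhang, 1992), and Beggs (2005) uses a ratio of powers for a different learning rule. Appendix 6 describes what we take from earlier work and compares the proofs.

### 1.1 Preliminaries

A **finite normal form game** has finitely many agents. Agent $i$ has a finite action set $S_i$ and a payoff function $u_i$ on $\prod_j S_j$, and $S_{-i}$ denotes the set of profiles of the other agents. An **elimination step** removes an action $a$ of some agent $i$ for which another remaining action $b$ satisfies $u_i(b,s_{-i})>u_i(a,s_{-i})$ for all remaining profiles $s_{-i}$. The game is **dominance solvable**, with **solution** $s^*$, if a sequence of such steps leaves only the profile $s^*$.

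We take payoffs in $[-1,1]$. This includes the range $[0,1]$ that [IDS] assumes for IW-MCPI. It is no restriction for REINFORCE, where rescaling payoffs only rescales the step size.

## 2 Independent Learners in a Repeated Game

In round $t=1,2,\dots$, each agent has a policy determined by the past. Given the past, the agents draw their actions independently. We write $\mathbb E_t$ for expectation conditional on the history of all agents before round $t$. The agents **converge to $s^*$** if, with probability one, each agent $i$'s probability of playing $s_i^*$ tends to 1.

### 2.1 Dynamics of the Odds Between Two Actions

Fix an agent $i$ with $k$ actions. Let $P_t$ be its policy, $A_t$ its action, and $B_t\in S_{-i}$ the profile played by the others. The importance weighted estimate of the reward of action $c$ is

$$\hat R_t(c)=\frac{\mathbf 1\{A_t=c\}}{P_t(c)}\,u_i(c,B_t).$$

By conditional independence, $\mathbb E_t\hat R_t(c)=\mathbb E_t u_i(c,B_t)$ and $\mathbb E_t|\hat R_t(c)|\le1$.

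Both algorithms keep scores $x_t$ and form the softmax $Q_t(c)=e^{x_t(c)}/\sum_{c'}e^{x_t(c')}$. For distinct actions $a,b$, define the **odds**, their logarithmic increment, and the **payoff gap** by

$$\rho_t=\frac{Q_t(a)}{Q_t(b)}=e^{x_t(a)-x_t(b)},\qquad Y_t=\log\frac{\rho_{t+1}}{\rho_t},\qquad \Delta_t=\mathbb E_t\big[u_i(b,B_t)-u_i(a,B_t)\big].$$

Each algorithm has a weight $w_t>0$, determined before round $t$, such that

$$\mathbb E_tY_t=-w_t\Delta_t,\qquad \mathbb E_t|Y_t|\le 2w_t. \tag{1}$$

#### 2.1.1 REINFORCE Agents

Here $P_t=Q_t$, the initial scores are arbitrary fixed numbers, and the step size is a constant $\alpha>0$. The update is

$$x_{t+1}=x_t+\alpha\sum_c r_t(c)\,\nabla_x Q_t(c).$$

The exact version takes $r_t(c)=u_i(c,B_t)$. The sampled version takes $r_t=\hat R_t$, which gives the familiar step $\alpha\,u_i(A_t,B_t)\nabla_x\log Q_t(A_t)$.

With two actions, $x_t(a)$ moves by $\alpha Q_t(a)Q_t(b)(r_t(a)-r_t(b))$, and $x_t(b)$ moves by the opposite amount. Both versions therefore satisfy (1), with

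$$w_t=2\alpha Q_t(a)Q_t(b)=\frac{2\alpha\rho_t}{(1+\rho_t)^2},\qquad |Y_t|\le2\alpha. \tag{2}$$

#### 2.1.2 Importance Weighted Monte-Carlo Agents

IW-MCPI (Algorithm 1 of [IDS]) is given by

$$x_1=0,\qquad P_t(c)=(1-\epsilon_t)Q_t(c)+\epsilon_t/k,\qquad x_{t+1}=x_t+\hat R_t .$$

Thus $Y_t=\hat R_t(a)-\hat R_t(b)$, and at most one of these two terms is nonzero. So (1) holds, with

$$w_t=1,\qquad |Y_t|\le k/\epsilon_t. \tag{3}$$

We make the assumptions of [IDS] on the deterministic exploration rates $\epsilon_t\in(0,1]$:

$$\epsilon_t\text{ is non-increasing},\qquad \epsilon_t\to0,\qquad \frac{\log n}{n^2}\sum_{t=1}^n\frac1{\epsilon_t}\to0. \tag{4}$$

The first two are stated in Theorem 3.3 of [IDS] and inherited by its Theorem 3.4. Appendix 5 shows that neither can be omitted. Since $n/\epsilon_n\le\sum_{t\le 2n}1/\epsilon_t$, assumption (4) gives

$$n\epsilon_n/\log n\to\infty. \tag{5}$$

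## 3 Convergence to the Iterated Dominance Solution

We show, by induction along the elimination sequence, that the probability of each removed action tends to zero almost surely. Suppose that the current step removes action $a$ of agent $i$ in favor of $b$, and that the claim holds for all actions removed earlier.

Choose $g\in(0,1)$ strictly below $u_i(b,s_{-i})-u_i(a,s_{-i})$ for every remaining profile $s_{-i}$. By the induction hypothesis, the conditional probability that $B_t$ is a remaining profile tends to 1 almost surely. Hence, almost surely, $\Delta_t\ge g$ for all large $t$.

Fix an integer $T\ge 1$, and for $t\ge T$ define the events

$$H_t=\{\Delta_\tau\ge g\text{ for all }T\le\tau<t\},\qquad H=\bigcap_{t\ge T}H_t .$$

The union of the events $H$ over all $T$ has probability one. **It therefore suffices to show that $P_t(a)\to0$ almost surely on $H$.**

For $\lambda>0$, put $m_t=\mathbb E[\rho_t^\lambda\mathbf 1_{H_t}]$. This is finite, since each increment is bounded by (2) or (3).

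**Lemma 3.1.** *If $t\ge T$ and $\lambda|Y_t|\le g/4$ always holds, then*

$$m_{t+1}\le\mathbb E\big[(1-\lambda g w_t/2)\,\rho_t^\lambda\,\mathbf 1_{H_{t+1}}\big].$$

*Proof.* For $|y|\le g/4$ we have $e^y\le1+y+y^2\le1+y+g|y|/4$. On $H_{t+1}$ we have $\Delta_t\ge g$, so (1) gives

$$\mathbb E_te^{\lambda Y_t}\le1-\lambda gw_t+\lambda gw_t/2=1-\lambda gw_t/2.$$

Multiply by $\rho_t^\lambda\mathbf 1_{H_{t+1}}$, which is determined before round $t$, and take expectations. $\square$

The next two subsections complete the induction step for the two algorithms. They are independent of each other.

### 3.1 Two Actions: REINFORCE

**Theorem 3.2.** *Consider a dominance-solvable game with solution $s^*$ and at most two actions per agent. Independent REINFORCE learners, exact or sampled and with any constant step size, converge to $s^*$.*

*Proof.* Take $\lambda=g/(8\alpha)$. By (2), Lemma 3.1 applies for every $t\ge T$. Since $H\subseteq H_{t+1}\subseteq H_t$, it gives

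$$m_{t+1}\le m_t-\tfrac12\lambda g\,\mathbb E[w_t\rho_t^\lambda\mathbf 1_H].$$

By telescoping, $\sum_{t\ge T}w_t\rho_t^\lambda\mathbf 1_H$ has finite expectation. So $\rho_t^{1+\lambda}/(1+\rho_t)^2\to0$ almost surely on $H$, which forces $|\log\rho_t|\to\infty$. Since $\log\rho_t$ moves by at most $2\alpha$ per round, either $\rho_t\to0$ or $\rho_t\to\infty$.

Fatou's lemma gives $\mathbb E[\liminf_t\rho_t^\lambda\mathbf 1_H]\le m_T<\infty$, so the second case has probability zero on $H$. Thus $P_t(a)\le\rho_t\to0$ almost surely on $H$. $\square$

### 3.2 Any Number of Actions: Importance Weighted MC

The following is the main theorem of [IDS].

**Theorem 3.3.** *Consider a dominance-solvable game with solution $s^*$. Independent IW-MCPI learners whose exploration rates satisfy (4) converge to $s^*$.*

*Proof.* Fix $n\ge T$ and take $\lambda=g\epsilon_n/(4k)\le1$. By (3) and the monotonicity of $\epsilon_t$, we have $\lambda|Y_t|\le g/4$ for all $t\le n$. As $\rho_1=1$, this gives $m_T\le e^T$. Lemma 3.1 gives $m_{t+1}\le e^{-\lambda g/2}m_t$ for $T\le t<n$. Since $Q_n(a)\le Q_n(a)^\lambda\le\rho_n^\lambda$,

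$$\mathbb E[Q_n(a)\mathbf 1_H]\le m_n\le\exp\Big(T-\frac{g^2}{8k}(n-T)\epsilon_n\Big).$$

By (5), the right side is at most $n^{-2}$ for large $n$. Hence $\sum_nQ_n(a)\mathbf 1_H$ has finite expectation, and is finite almost surely. Therefore $P_n(a)\le Q_n(a)+\epsilon_n\to0$ almost surely on $H$. $\square$

**Serial training.** [IDS] also lets agents take turns learning while the others hold their policies fixed. Our proofs cover any such schedule in which the learners for each round are chosen from the past and every agent updates infinitely often. When treating agent $i$, let $t$ count its own updates, and let $\mathbb E_t$ condition on the history before the round of its $t$-th update. Then (1)–(3) are unchanged. The only fact used about the other agents' learning is that their probabilities of previously removed actions tend to zero, and this remains true along a subsequence of rounds.

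## 4 Conclusion

Both convergence theorems of [IDS] follow from a single one-step inequality for a power of the odds. The induction treats one agent at a time, so agents may also use different exploration schedules, and two-action REINFORCE learners may share a game with IW-MCPI learners.

The argument is asymptotic, since we do not bound the time after which $\Delta_t\ge g$. It also does not address REINFORCE with three or more actions. There the increment of the odds involves the remaining actions, and (1) fails.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. W. Beggs. On the convergence of reinforcement learning. *Journal of Economic Theory*, 122(1):1–36, 2005.

J. Cohen, A. Héliou and P. Mertikopoulos. Hedging under uncertainty: regret minimization meets exponentially fast convergence. *SAGT*, 2017. See also arXiv:1607.08863.

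D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[IDS] *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*. Manuscript.

Y. Jia and D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

R. Khasminskii. *Stochastic Stability of Differential Equations*. Second edition, Springer, 2012.

T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári and D. Schuurmans. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024. arXiv:2502.07141.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019. arXiv:1608.07310.

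N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

R. Pemantle and S. Volkov. Vertex-reinforced random walk on Z has finite range. *Annals of Probability*, 27(3), 1999.

L. Samuelson and J. Zhang. Evolutionary stability in asymmetric games. *Journal of Economic Theory*, 57(2), 1992.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: formal barriers and new algorithms. *COLT*, 2022. arXiv:2111.05486.

## 5 Appendix: The Assumptions on Exploration

This appendix is not used in the proofs. It confirms that the first two conditions in (4) must be read as part of the original theorem. The condition $\epsilon_t\to0$ is necessary because $P_t(a)\ge\epsilon_t/k$.

To see that monotonicity cannot be omitted, take one agent with two actions and payoffs $u(a)=1/2$ and $u(b)=1$. Let $t_j=\lceil j\log j\log\log j\rceil$ for $j\ge16$. Set $\epsilon_t=1/(6t)$ at the times $t_j$, and $\epsilon_t=t^{-1/2}$ otherwise. Only $o(n/\log n)$ of the $t_j$ lie below $n$, so the second and third conditions in (4) hold. Since $\sum_j\epsilon_{t_j}=\infty$, the conditional Borel–Cantelli lemma shows that $a$ is almost surely played at infinitely many of the times $t_j$.

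Suppose that $P_t(a)\to0$ on such a path. Then $d_t=x_t(b)-x_t(a)\to\infty$. Also $d_t\le3t$ for large $t$, because eventually $P_t(b)\ge1/2$. At large times $t=t_j$ we therefore have

$$P_t(a)\le e^{-d_t}+\frac1{12t}\le\frac1{2d_t}.$$

Playing $a$ at such a time raises its score by at least $d_t$, so $P_{t+1}(a)\ge1/2$. This happens infinitely often, which is a contradiction. Convergence thus fails with probability one.

## 6 Appendix: Comparison with Existing Proofs

**The original proof.** [IDS] bounds the conditional variances of the estimates, applies the inequality of Freedman (1975), and takes a union bound over time to obtain a strong law. It then splits the score difference into drift and noise, proves linear growth, and passes through the softmax. Lemma 3.1 and the proof of Theorem 3.3 replace this whole chain, including the proof of Freedman's inequality. Only the induction over elimination steps is retained. For REINFORCE, [IDS] gives a separate argument, which treats the exact update.

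**The strong law route.** The shortest earlier approach known to us quotes the martingale strong law (Hall & Heyde, 1980), as in analyses of exponential weights with noisy feedback (Cohen et al., 2017; Mertikopoulos & Zhou, 2019). That law says that martingale differences $X_t$ with $\sum_t\mathbb E X_t^2/t^2<\infty$ have averages tending to zero almost surely. Its usual proof rests on martingale convergence and Kronecker's lemma.

For IW-MCPI the variance bound is $k/\epsilon_t$, so this route requires $\sum_t1/(t^2\epsilon_t)<\infty$. A non-increasing schedule equal to $(\log t)(\log\log t)/t$ for large $t$ satisfies (4) but makes this series diverge. The strong law route therefore uses more machinery than ours and does not reach the full theorem.

**Ideas we borrow.** Bounding an exponential moment by $e^y\le1+y+y^2$ is the standard first step of Bernstein-type inequalities and of the analysis of Exp3 (Auer et al., 2002). Our saving is that the later steps can be skipped. A softmax policy is already an exponential, so there is no need to turn the moment bound into a statement about scores and then exponentiate again.

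The work closest in spirit is Beggs (2005). It eliminates iteratively dominated strategies under Erev–Roth learning using a supermartingale formed from a ratio of powers of propensities, a device also found in Pemantle & Volkov (1999). Small moments are a classical tool in stochastic stability (Khasminskii, 2012). What is specific to our proof is tying the exponent to the exploration rate at the horizon, so that the moment bounds the policy directly and summably.

**Related convergence results.** For a single agent in a stationary bandit, Mei et al. (2024) prove convergence of sampled REINFORCE for any constant step size and any number of actions. They use martingale concentration, together with the importance weighted form of the update that we use in Section 2.1.1. Lyapunov and supermartingale analyses of single-agent policy gradient appear in Lattimore (2026) and, in continuous time, in Jia & Ouyang (2026).

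Nisan & Zerah (2026) prove iterated elimination for a broad class of learners. Their conclusion concerns time-averaged probabilities and does not give almost sure convergence of policies. Wu et al. (2022) study how long elimination takes, and obtain polynomial bounds for a different algorithm that discounts old rewards.
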